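# Worst-Case Jamming of Timely Gossip on Vertex-Transitive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends versions of a file to $n$ gossiping nodes, while $\tilde n$ jammers each disable one inter-node link. Kaswan and Ulukus found the order of the average version age for the ring, and for one greedy jammer placement in the fully connected network. We treat every connected vertex-transitive network with equal link rates. If the degree is $d$ and the unjammed age is $\Delta_0$, the worst placement of $\tilde n\ge d$ jammers gives age $\Delta_0+\Theta(\tilde n/d)$, with absolute constants. The robustness threshold is therefore $d\Delta_0$ jammers. Far above it, the worst age is asymptotic to the largest number of components that the jammers can create. For the ring, we identify the most and least harmful placements exactly. For the fully connected network with equal source and link rates, we prove that the greedy placement is exactly the worst whenever $\binom k2$ links survive, and show that it can fail to be the worst otherwise.

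## I. Introduction

We study how much staleness an adversary can cause by cutting links of a gossip network. A source receives new versions of a file at rate $\lambda_s$ and updates each of $n$ nodes at rate $\lambda/n$. Each node divides a gossip rate $\lambda$ equally among its $d$ neighbors. Then $\tilde n$ jammers permanently disable $\tilde n$ links, and the other rates stay unchanged. Ages are measured in units of $\lambda_s/\lambda$. We ask three questions. How much age can the jammers add? How does the number of jammers that a network tolerates depend on its topology? Which placement is exactly the worst?

Without jammers, the version age is of order $\log n$ in the fully connected network [2] and $\sqrt n$ in the ring [3]. Reference [4] bounds it for grids, generalized rings and hypercubes. Reference [5] expresses age through first-passage percolation and determines its order on bounded-degree graphs. For related spreading processes, [7] studies rumor spreading after adversarial edge deletion, [8] compares lines with circles, and [9] bounds spreading times by partitioning the network.

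Jamming of timely gossip was introduced by Kaswan and Ulukus [1]; see also the survey [6]. They prove that the ring with $cn^\alpha$ jammers has age of order $\max\{\sqrt n,n^\alpha\}$, and they find the extremal placements in a surrogate model of mini-rings. In the fully connected network, they show that a greedy placement leaves the age at $O(\log n)$ when $\tilde n=O(n\log n)$. They leave open whether this placement is the worst one when $\binom k2$ links survive. We know of no later improvement of these results.

Our main result extends both scaling laws to all connected vertex-transitive networks and all placements, and it determines the order of the *added* age. Let $W(\tilde n)$ be the largest average age that $\tilde n$ jammers can cause. Theorems 2 and 3 give
$$\frac14\Big\lfloor \frac{\tilde n}{d}\Big\rfloor\le W(\tilde n)-\Delta_0\le C\,\frac{\tilde n}{d},$$
where $C$ is an absolute constant. They also give the leading term of $W(\tilde n)$ when $\tilde n/(d\Delta_0)\to\infty$. The upper bound fails for general regular graphs, but every undirected network satisfies $W(\tilde n)\le3\Delta_0+\tilde n$ (Theorem 1).

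We then return to the two networks of [1]. Theorem 4 solves the placement problem in the actual ring and gives $W(\tilde n)$ to within one unit. Theorem 5 answers the open question of [1] affirmatively for all $n$ and $k$. Theorem 6 shows that this answer does not extend to all jammer budgets.

We use the percolation representation of [5] and standard path counting. Serving a cluster from its first member to be hit resembles the analysis of online facility location [10]. Using symmetry to bound the chance that a link lies on a shortest path is an idea found in [11]. The degree count in Theorem 5 is that of Erdős and Gallai [13].

## II. Preliminaries

Set $\lambda=\lambda_s=1$. A network is a simple graph $G$ on $n\ge2$ nodes, in which link $e$ carries Poisson updates at rate $w_e$ in each direction. Let $\Delta_S$ be the limiting expected version age of the freshest node in a set $S$. By [2, Thm. 1], these numbers are the unique solution of
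$$1=\frac{|S|}{n}\Delta_S+\sum_{uv\in E(G):\,u\notin S,\ v\in S}w_{uv}\,\big(\Delta_S-\Delta_{S\cup\{u\}}\big).\tag{1}$$
Write $\Delta(G)=\frac1n\sum_v\Delta_v$ and $\Delta_0=\Delta(G)$. For $1\le\tilde n\le|E(G)|$, let
$$W(\tilde n)=\max_{J\subseteq E(G),\ |J|=\tilde n}\Delta(G-J).$$

Take independent exponential variables $\xi_v$ of rate $1/n$ and link lengths $\ell_e$ of rate $w_e$. Let $\rho$ be the shortest-path distance for these lengths, and put
$$T_v=\min_u\{\xi_u+\rho(u,v)\}.$$
Then $\Delta_S=\mathbb E\min_{v\in S}T_v$. This is the undirected form of [5, Thm. 2]. To verify it, condition on the smallest of the variables $\xi_v$, $v\in S$, and the lengths of the links leaving $S$. Memorylessness then gives (1).

Let $\gamma_v$ be the almost surely unique path attaining $T_v$. These paths form a forest, whose *roots* are the nodes with $T_v=\xi_v$. We define $\rho'$ and $T'_v$ in $G-J$ from the same variables. Thus $T'_v\ge T_v$, with equality if $\gamma_v$ avoids $J$. In particular, removing links or lowering rates cannot decrease any age. A node in a component of size $p$ has age at least $n/p$, so
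$$\Delta(G-J)\ge\text{number of components of }G-J.\tag{2}$$

We call $G$ *symmetric* if it is connected and vertex-transitive, has degree $d$, and has all link rates equal to $1/d$. By Mader's theorem [12], every nonempty proper node set of such a graph has at least $d$ outgoing links.

Throughout, $H_k=\sum_{i\le k}1/i$, logarithms are natural, and $C$ is an absolute constant that may change from line to line. We put
$$L=1+\log d,\qquad \tau=L+\sqrt{nL/d},\qquad s_0=\big\lceil\sqrt{nd/L}\,\big\rceil .$$
Then $s_0\le n$, $n/s_0\le\tau$ and $s_0L/d\le\tau$.

## III. Version Age in an Arbitrary Jammed Network

A node whose path is jammed can use source updates that were redundant before. Let $\mathcal F$ be the $\sigma$-field generated by the link lengths, the set of roots, and the values of $\xi$ at the roots. It determines all $T_v$ and $\gamma_v$.

**Lemma 1.** *On an enlarged probability space, there are independent exponentials $\zeta_u$ of rate $1/n$, independent of $\mathcal F$, such that for all $u,v$,*
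$$T'_v\le T_u+\rho'(u,v)+\zeta_u\le T_v+2\rho'(u,v)+\zeta_u.\tag{3}$$

**Proof:** Fix the link lengths, a nonempty node set $U$, and $(\xi_r)_{r\in U}$. Let $t_u=\min_{r\in U}\{\xi_r+\rho(r,u)\}$. Up to a null event, $U$ is the root set exactly when $\xi_r=t_r$ for all $r\in U$ and $\xi_u>t_u$ for all $u\notin U$. In that case $T_u=t_u$ for all $u$.

Hence, given $\mathcal F$, the differences $\zeta_u=\xi_u-T_u$ at the non-roots are independent exponentials of rate $1/n$. At the roots, draw fresh variables $\zeta_u$. Now $\xi_u\le T_u+\zeta_u$ at every node, which gives the first inequality. The second follows from $T_u\le T_v+\rho(u,v)\le T_v+\rho'(u,v)$. ∎

**Theorem 1.** *For every network, with arbitrary link rates, $W(\tilde n)\le3\Delta_0+\tilde n$.*

**Proof:** Delete $J$ from the forest. In the pieces that contain a root, $T'_v=T_v$. There are at most $\tilde n$ other pieces. In such a piece $A$, let $u$ minimize $\zeta_u$. Given $\mathcal F$, the node $u$ is uniform on $A$, and $\zeta_u$ has mean $n/|A|$.

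For $v\in A$, the path inside $A$ gives $\rho'(u,v)\le T_u+T_v$. So (3) gives $T'_v\le T_v+2T_u+\zeta_u$, and
$$\mathbb E\Big[\sum_{v\in A}T'_v\,\Big|\,\mathcal F\Big]\le3\sum_{v\in A}T_v+n.$$
Sum over the pieces, take expectations and divide by $n$. ∎

Isolating nodes and using (2) now shows that $W(\tilde n)=\Theta(\Delta_0+\tilde n)$ in every family of bounded-degree networks. This contains the ring scaling of [1]. For symmetric networks, we next remove the factor $3$ and gain a factor of order $d$ in the second term.

## IV. Bounds on Spreading Time and Link Usage

### A. Spreading Time

**Lemma 2.** *Let $P$ be a simple $\kappa$-edge-connected graph with link rates $1/d$, where $1\le\kappa\le d$. For $s\le|P|$, let $R_v(s)$ be the smallest radius of a ball around $v$, in the random metric of $P$, that contains $s$ nodes. Then*
$$\mathbb E\big(R_v(s)-r\big)^+\le\frac2\kappa\qquad\text{for all } r\ge\frac{20d}{\kappa}\Big(1+\frac{2s}{\kappa}\Big)L.$$

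**Proof:** Order the nodes by distance from $v$, and let $b_i$ be the number of links leaving the first $i$ nodes. Given the order, $R_v(s)$ is a sum of independent exponentials of rates $b_i/d$, $1\le i<s$. Each of these $b_i$ is at least $\kappa$.

The minimum degree is at least $\kappa$. So, for $l\le\kappa/2$, the nodes in positions $i+1,\dots,i+l$ have at least $l(\kappa-l+1)\ge l\kappa/2$ links to other nodes. Each such link is counted in $b_i$ or in $b_{i+l}$. Hence $b_i+b_{i+l}\ge l\kappa/2$.

Divide $\{1,\dots,s-1\}$ into at most $1+2s/\kappa$ windows, each with at most $\lfloor\kappa/2\rfloor+1$ consecutive indices. If $i_0$ minimizes $b_i$ in a window, then $b_i\ge|i-i_0|\kappa/4$ throughout that window. The window therefore contributes at most $1+8H_{\lfloor\kappa/2\rfloor}\le9L$ to $\sum_i\kappa/b_i$.

Since $(1-z)^{-1}\le e^{2z}$ on $[0,\frac12]$,
$$\mathbb E\, e^{\kappa R_v(s)/(2d)}=\mathbb E\prod_{i<s}\Big(1-\frac{\kappa}{2b_i}\Big)^{-1}\le e^{9(1+2s/\kappa)L}.$$
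Finally, $z^+\le e^z$ gives $\mathbb E(R_v(s)-r)^+\le(2d/\kappa)e^{-L}\le2/\kappa$. ∎

**Lemma 3.** *In a symmetric network, $\max\{1,\frac12\log n\}\le\Delta_0\le C\tau$. In particular, $L\le3\Delta_0$. Moreover,*
$$\Gamma:=\mathbb E(T_v-\log d)^+\le 6n/d.$$

**Proof:** Consider a path from the source to $v$ with $k$ inter-node links, and let $|\gamma|$ be its length, including the initial $\xi$. For $\theta>0$,
$$\mathbb E e^{-\theta|\gamma|}\le(n\theta)^{-1}(d\theta)^{-k}.\tag{4}$$
There are at most $d^k$ such paths, so $\mathbb Ee^{-2T_v}\le1/n$. Jensen's inequality and (2) give the lower bound.

The smallest $\xi$ among the $s$ nodes nearest to $v$ has mean $n/s$, and $T_v$ exceeds it by at most $R_v(s)$. Lemma 2 with $\kappa=d$ and $s=s_0$ gives $\Delta_0\le C\tau$.

Now take $s=\lceil d/2\rceil$ and use $b_i\ge i(d+1-i)$. Then $R_v(s)$ is stochastically dominated by a sum of independent exponentials with means
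$$\frac{d}{i(d+1-i)}\le\min\Big\{\frac1i+\frac1{d+1-i},\ \frac2i\Big\},\qquad i<s.$$
This sum has mean at most $H_d\le1+\log d$ and variance at most $7$. Hence $\Gamma\le1+\sqrt7+2n/d\le6n/d$. ∎

### B. Link Usage

Vertex-transitivity does not make all links equivalent, so the jammers may target a small class of important links. The next lemma limits how many nodes can depend on any one link.

**Lemma 4.** *In a symmetric network, every link $e$ satisfies*
$$\sum_v\mathbb P(e\in\gamma_v)\le\frac{CM}{L},\qquad\text{where } M=\min\{\Delta_0,\ n/d\}.$$

**Proof:** Let $O$ be the orbit of $e$ under the automorphism group. Every node meets the same number $h\ge1$ of links of $O$, so $|O|=nh/2$. Fix $v$, and let $N$ count the links of $O$ on $\gamma_v$. By symmetry, the sum to be bounded equals $2\,\mathbb EN/h$.

Put $\delta=L^{-2}$, $a=1+\delta d/h$ and $\theta=1+2/L$. Give a walk the nonnegative weight $a^j-1$ if it makes $j$ steps in $O$. The walks of $k$ steps ending at $v$ have total weight $d^k((1+\delta)^k-1)$. Summing (4) over paths, and bounding their total weight by that of all walks, gives
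$$\mathbb E\big[(a^N-1)e^{-\theta T_v}\big]\le\frac1n\Big(\frac1{\theta-1-\delta}-\frac1{\theta-1}\Big)\le\frac1n.$$
Thus $Y=n(a^N-1)e^{-\theta T_v}$ has mean at most $1$. Since $d\le n$,
$$a^N=1+\frac{Ye^{\theta T_v}}{n}\le(1+Y)\exp\Big((T_v-\log d)^++\frac{2T_v}{L}\Big).$$
Take logarithms and expectations. Using $\Delta_0\le\log d+\Gamma$, $\Gamma\le\Delta_0$ and Lemma 3, we get
$$\mathbb EN\cdot\log a\le1+\Gamma+2\Delta_0/L\le3(1+\Gamma)\le21M.$$
Bernoulli's inequality gives $h\log a\ge\log(1+d/L^2)$. The ratio $\log(1+d/L^2)/L$ is positive for all $d\ge1$ and tends to $1$. Hence $h\log a\ge L/C$, which completes the proof. ∎

## V. Average Age of a Symmetric Network with Jammers

Let $K^*(\tilde n)$ be the largest number of components obtainable by deleting at most $\tilde n$ links of $G$.

### A. Lower Bound on System Age

**Theorem 2.** *In every symmetric network, $W(\tilde n)\ge\Delta_0+\frac14\lfloor\tilde n/d\rfloor$ and $W(\tilde n)\ge K^*(\tilde n)\ge\tilde n/d$.*

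**Proof:** By (1), two nodes joined only to each other at rate $1/n$ have age $3n/4$. Monotonicity gives $\Delta_0\le3n/4$. The jammers can isolate $\lfloor\tilde n/d\rfloor\le n/2$ nodes. Each of these then has age $n$, and no other age decreases, which proves the first bound. This placement also leaves at least $\lfloor\tilde n/d\rfloor+1$ components, so $K^*(\tilde n)\ge\tilde n/d$. Finally, $W(\tilde n)\ge K^*(\tilde n)$ by (2). ∎

### B. Upper Bound on System Age

**Theorem 3.** *There is an absolute constant $C$ such that, in every symmetric network,*
$$W(\tilde n)\le\Delta_0+C\,\frac{\tilde n}{d}.\tag{5}$$
*If $\tilde n\ge d\Delta_0$, then also*
$$W(\tilde n)\le\Big(1+C\Big(\frac{d\Delta_0}{\tilde n}\Big)^{1/10}\Big)K^*(\tilde n).\tag{6}$$

**Proof:** Fix $J$ with $|J|=\tilde n$, and fix $0<\epsilon\le\frac14$. Put $x=\tilde n/d$ and $\kappa=\lceil\epsilon d\rceil$.

*Partition.* Start with all nodes in one part. While some part can be split in two by cutting fewer than $\epsilon d$ unjammed links, split it. This ends with $K$ parts, each a single node or $\kappa$-edge-connected in $G-J$. Let $m$ be the number of links of $G$ between different parts. If $K\ge2$, Mader's theorem gives $Kd/2\le m\le\tilde n+\epsilon dK$. Therefore
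$$K\le4x,\qquad m\le(1+4\epsilon)\tilde n.\tag{7}$$
Let $K_0$ count the parts with fewer than $s_0$ nodes. If $K=1$, then $K_0=0$. So $K_0\le4x$ in all cases.

*Delay of one node.* Let $X$ be the set of nodes $v$ for which $\gamma_v$ meets $J$. For $v$ in a part $P$, let $s=\min\{s_0,|P|\}$. Let $B$ consist of the $s$ nodes nearest to $v$ within the jammed graph on $P$. By (3),
$$T'_v-T_v\le\mathbf 1_{\{v\in X\}}\Big(2R_v(s)+\min_{u\in B}\zeta_u\Big).$$
Both $X$ and $B$ are $\mathcal F$-measurable. Lemma 2 applies with $r=60\tau/\epsilon^2$, and its conclusion is trivial for a single node. Hence
$$\mathbb E(T'_v-T_v)\le\mathbb P(v\in X)\Big(2r+\frac ns\Big)+\frac4\kappa .$$
Average over $v$, and put $\eta=\mathbb E|X|/n$. In the large parts, $n/s\le\tau$. In each small part, the terms $n/s$ contribute at most $1$ to the average. We obtain
$$\Delta(G-J)-\Delta_0\le K_0+\frac{121\,\eta\tau}{\epsilon^2}+\frac4{\epsilon d}.\tag{8}$$

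*Fraction of affected nodes.* Lemma 4 gives $\eta\le C\tilde nM/(nL)$. Since $\tau^2\le2L^2+2nL/d$ and $L\le 3\Delta_0$,
$$\eta\tau^2\le Cx\Big(\frac{Md}{n}L+M\Big)\le Cx(L+\Delta_0)\le Cx\Delta_0.$$
As $\Delta_0\le C\tau$, this gives $\eta\tau\le Cx$. As $\eta\le1$, it also gives $\eta\tau\le C\sqrt{x\Delta_0}$. Furthermore, $1/d\le\min\{x,\sqrt{x\Delta_0}\}$. Thus (8) becomes
$$\Delta(G-J)\le\Delta_0+K_0+C\epsilon^{-2}\min\big\{x,\sqrt{x\Delta_0}\big\}.\tag{9}$$
Taking $\epsilon=\frac14$ proves (5).

*Leading term.* We claim that
$$K_0\le K^*(\tilde n)+1+8\sqrt\epsilon\,x.\tag{10}$$
We may assume $K\ge2$. Let $q=\lceil2\sqrt\epsilon K\rceil+1$. If $q\le K$, merge $q$ uniformly chosen parts into one. Each of the $m$ crossing links becomes internal with probability $\frac{q(q-1)}{K(K-1)}\ge4\epsilon$. By (7), some choice leaves at most $\tilde n$ crossing links. Hence $K^*(\tilde n)\ge K-q+1$, which also holds trivially if $q>K$. Together with $K\le4x$, this proves (10).

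For $x\ge\Delta_0$, insert (10) into (9) with $\epsilon=\frac14(\Delta_0/x)^{1/5}$. This gives
$$\Delta(G-J)\le K^*(\tilde n)+Cx(\Delta_0/x)^{1/10}.$$
Since $x\le K^*(\tilde n)$, (6) follows. ∎

For any sequence of symmetric networks with $n\to\infty$, Lemma 3 gives $\Delta_0\to\infty$. Theorems 2 and 3 therefore show that:

- $W(\tilde n)\sim\Delta_0$ if and only if $\tilde n=o(d\Delta_0)$.
- $W(\tilde n)=O(\Delta_0)$ if and only if $\tilde n=O(d\Delta_0)$.
- $W(\tilde n)\sim K^*(\tilde n)$ if $\tilde n/(d\Delta_0)\to\infty$.

The unjammed ages in [2], [3], [5] give the following orders.

| Network | Worst-case age | Threshold $d\Delta_0$ |
|---|---|---|
| Ring | $\sqrt n+\tilde n$ | $\sqrt n$ |
| Torus with equal sides, fixed dimension $p$ | $n^{1/(p+1)}+\tilde n$ | $n^{1/(p+1)}$ |
| Hypercube | $\log n+\tilde n/\log n$ | $\log^2n$ |
| Fully connected | $\log n+\tilde n/n$ | $n\log n$ |

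The threshold is not monotone in the degree. However, $d\Delta_0\le Cd\tau=O(n\log n)$, so the fully connected network has the largest threshold among symmetric networks, up to a constant.

Regularity alone does not suffice for (5). Take $d^3$ complete graphs on $d+1$ nodes, remove one link from each, and join them cyclically into a $d$-regular graph. The source reaches any $d$ consecutive blocks in mean time $d^2$, and crossing these blocks takes mean time $O(d^2)$. So $\Delta_0=O(d^2)$. Yet $\tilde n=d^3$ jammers force age at least $d^3$, by (2).

## VI. Jammer Positioning in the Ring Network

Jammers cut the ring into lines. Consider a line of $k$ nodes with source rates $1/n$ and link rates $1/2$, where $n$ is fixed and $k\ge1$ is arbitrary. Let $A_k$ be its total age divided by $n$. A ring cut into lines of sizes $k_1,\dots,k_{\tilde n}$ has average age $\sum_iA_{k_i}$.

**Lemma 5.** *The difference $D_k=A_{k+1}-A_k$ is strictly increasing in $k$.*

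**Proof:** Put $P_s=\prod_{i=1}^s\frac n{n+i}$ and $q_s=\frac n{n+2s}$. Let $u_s$ be the sum of $\Delta_I/n$ over all intervals $I$ of $s$ nodes. Let $e_s$ be $\Delta_I/n$ for such an interval at an end of the line. Equation (1) gives
$$e_k=\tfrac1k,\qquad e_s=q_s\big(\tfrac2n+e_{s+1}\big)\quad(s<k).$$
Summing (1) over all intervals of size $s$ gives
$$(n+s)u_s=k-s+1+ne_s+nu_{s+1}\qquad(s\le k,\ u_{k+1}=0).$$
Consequently,
$$A_k=u_1=\sum_{s=1}^kP_s\Big(\frac{k-s+1}n+e_s\Big).$$
When $k$ increases by one, each $e_s$ with $s\le k$ decreases by $q_s\cdots q_k/(k(k+1))$. Define $\beta_k=P_k^{-1}\sum_{s\le k}P_sq_s\cdots q_k$. Using $P_{k+1}(\frac1n+\frac1{k+1})=\frac{P_k}{k+1}$, we find
$$D_k=\frac1n\sum_{s=1}^kP_s+\frac{P_k(k-\beta_k)}{k(k+1)},\qquad(n+2k)\beta_k=(n+k)\beta_{k-1}+n.\tag{11}$$
Subtracting and eliminating $\beta_{k-1}$ gives, for $k\ge2$,
$$D_k-D_{k-1}=\frac{2P_k}{k^2-1}\Big(\beta_k\,\frac{n+k(k+1)}{nk}-1\Big).$$
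It remains to show that $\beta_k\ge nk/(n+k(k+1))$, strictly for $k\ge2$. Equality holds at $k=1$. For $k\ge2$, induction and (11) give
$$\beta_k\ge\frac{nk(n+2k-2)}{(n+2k)(n+k^2-k)}>\frac{nk}{n+k^2+k}.$$
The last step holds because
$$(n+2k-2)(n+k^2+k)-(n+2k)(n+k^2-k)=2(k-1)(n+k)>0.\qquad∎$$

**Theorem 4.** *In a ring with $n\ge3$ nodes and $1\le\tilde n\le n$ jammers, the age is largest exactly when the jammed links are consecutive. It is smallest exactly when the line sizes differ by at most one. Moreover,*
$$0\le\Delta_0+\tilde n\Big(1-\frac{\Delta_0}n\Big)-W(\tilde n)<1.$$

**Proof:** By Lemma 5, replacing two sizes $2\le i\le j$ with $i-1$ and $j+1$ strictly increases the age. This proves both characterizations and gives $W(\tilde n)=\tilde n-1+A_{n-\tilde n+1}$.

For the intact ring, (1) gives $\Delta_0=\sum_{s<n}P_s+P_{n-1}$, as in [1], [3]. This is at least $\sum_{s\ge1}P_s$, because $P_s\le P_{s-1}/2$ for $s\ge n$. Letting $k\to\infty$ in (11) and using Lemma 5 shows that every $D_k\le\Delta_0/n$. Hence $A_k\le1+(k-1)\Delta_0/n$. Monotonicity under link removal gives $A_k\ge k\Delta_0/n$ for $k\le n$. Substitute $k=n-\tilde n+1$ in both bounds. ∎

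## VII. Fully Connected Network

Theorem 3 covers link rates $1/(n-1)$. The exact placement question is posed in [1] for link rates $1/n$, which we use in this section. Suppose that $\bar n=\binom n2-\tilde n=\binom k2+j$ links survive, where $0\le j<k$. The greedy placement of [1] leaves a clique on $k$ nodes, with one further node joined to $j$ of them if $j>0$. All other nodes are isolated.

Rescale time so that all rates equal $1$. Then $y_v:=\mathbb ET_v=\Delta_v/n$, and the average age is $\Delta=\sum_vy_v$. Say that $v$ is *reached* at time $T_v$. An unreached node with $b$ reached neighbors is reached at rate $b+1$. Let $d_v$ be the degree of $v$ in the surviving graph.

### A. Optimality of the Greedy Placement

**Lemma 6.** *For any surviving graph and any integer $k\ge2$, with $c=k-1$,*
$$n-\Delta\ge\Big(1-\frac{H_k}k\Big)\sum_v\varphi_v,\qquad\text{where }\varphi_v=1-\Big(1-\frac{d_v}c\Big)^+y_v.$$

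**Proof:** Let $b_v=b_v(t)$ count the reached neighbors of $v$, and let $B_v=b_v(T_v)$. The jump rates give, for any function $\psi$,
$$\mathbb E\psi(B_v)=\mathbb E\int_0^{T_v}(b_v+1)\psi(b_v)\,dt.\tag{12}$$
In particular, $y_v=\mathbb E[1/(B_v+1)]$.

Let $g$ be nonincreasing. The count $b_v$ increases at rate $\sum_u(b_u+1)$, where $u$ runs over the $d_v-b_v$ unreached neighbors of $v$. Combining this with (12) gives
$$\mathbb E\sum_v\Big[\sum_{b<B_v}g(b)-(d_v-B_v)g(B_v)\Big]=\mathbb E\int_0^\infty\sum_{uv}(b_u-b_v)\big(g(b_v)-g(b_u)\big)\,dt\ge0.\tag{13}$$
The last sum is over the links with both ends unreached.

For integers $b\ge0$, choose
$$f(b)=\sum_{l\ge1}\frac1{(b+l)(k+l)},\qquad g(b)=f(b)-f(b+1).$$
Partial fractions give $(k-b)f(b)=H_k-H_b$. Taking differences yields
$$\frac1{b+1}=f(b)+(c-b)g(b).\tag{14}$$
With $a=1-H_k/k$, we have $f(0)=1-a$ and $g(0)=a/c$.

Also, $(b+1)g(b)=\mathbb E[1/(k+Z_b)]$, where $Z_b$ is integer-valued with $\mathbb P(Z_b\ge l)=\frac{b+1}{b+l}$ for $l\ge1$. These tails increase with $b$. So $g$ is positive and decreasing, and $g(b)\le a/(c(b+1))$.

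Put $b=B_v$ in (14) and write $f(B_v)=f(0)-\sum_{b<B_v}g(b)$. Summing over $v$ and applying (13) gives
$$\Delta\le n(1-a)+\sum_v(c-d_v)\,\mathbb Eg(B_v)\le n(1-a)+a\sum_v\Big(1-\frac{d_v}c\Big)^+y_v.$$
This rearranges to the claim. ∎

**Theorem 5.** *Let $2\le k\le n$. If exactly $\binom k2$ links of rate $1/n$ survive, then*
$$\Delta\le H_k+n-k.$$
*Equality holds if and only if these links form a clique on $k$ nodes.*

**Proof:** In a $k$-clique, the stage with $s$ reached nodes has mean duration $1/((s+1)(k-s))$ and delays $k-s$ nodes. So the clique with $n-k$ isolated nodes has $\Delta=H_k+n-k$.

Suppose now that the surviving links do not form a clique, and put $c=k-1$. Then more than $k$ nodes are non-isolated. Since $\sum_vd_v=kc$, some node has $0<d_v<c$. By Lemma 6, it suffices to prove $\sum_v\varphi_v>k$.

Let $\alpha$ be the number of nodes with $d_v>c$. Each of them has $\varphi_v=1$. Their degrees sum to at most $\alpha(\alpha-1)+\sum_{d_v\le c}\min\{d_v,\alpha\}$. Hence
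$$\sum_{d_v\le c}\big(d_v+\min\{d_v,\alpha\}\big)\ge kc-\alpha(\alpha-1)=(k-\alpha)(c+\alpha).$$
It is therefore enough to prove
$$\varphi_v\ge\frac{d_v+\min\{d_v,\alpha\}}{c+\alpha}\qquad\text{whenever }d_v\le c,\tag{15}$$
with at least one strict inequality. Equality holds when $d_v=0$ or $d_v=c$, so consider $0<d_v<c$.

As in [1], a node of degree at least $i$ has age at most that of the center of a star with $i$ leaves. By (1), this means
$$y_v\le\sigma_i:=\sum_{l=0}^i\frac{i!}{(i-l)!\,(i+1)^{l+1}}.$$
We need the values $\sigma_1=\frac34$, $\sigma_2=\frac{17}{27}$, $\sigma_3=\frac{71}{128}$ and $\sigma_5=\frac{899}{1944}<\frac12$.

*Case $\alpha=0$.* Here (15) is strict because $y_v<1$.

*Case $c\ge4$.* The right side of (15) is largest at $\alpha=d_v$, where it equals $2d_v/(c+d_v)$. Strict inequality thus follows from $y_v<c/(c+d_v)$. For $d_v=1,2,3,4$, this holds because, respectively,
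$$\sigma_1<\tfrac45,\qquad\sigma_2<\tfrac23,\qquad\sigma_3<\tfrac47,\qquad\sigma_3<\tfrac59.$$
The last comparison uses $c>d_v=4$. For $d_v\ge5$, we have $y_v<\frac12<c/(c+d_v)$.

*Case $c=3$, $\alpha\ge1$.* There are six links, and two nodes of degree at least four would require seven. So $\alpha=1$. A node of degree two has $\varphi_v\ge\frac{64}{81}>\frac34$, and a node of degree one has $\varphi_v\ge\frac12$. This proves (15).

For strictness, note that the degrees sum to $12$, so the high-degree node has a neighbor of degree one or two. Degree two gives strictness as above. A neighbor of degree one is the end of a three-node path, so (1) gives $y_v\le\frac{13}{18}<\frac34$, which again makes (15) strict.

*Case $c\le2$, $\alpha\ge1$.* The only possibility is $k=3$ and a star with three leaves. Here we bound the age directly:
$$n-\Delta\ge3(1-\sigma_1)+(1-\sigma_3)=\tfrac{153}{128}>\tfrac76=3-H_3.\qquad∎$$

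### B. Other Jammer Budgets

Suppose $\binom k2<\bar n<\binom{k+1}2$. By monotonicity and Theorem 5, every placement has age at most $H_k+n-k$. The greedy placement has age at least $H_{k+1}+n-k-1$. So it is always within one unit of the worst case. It need not attain it.

**Theorem 6.** *Let the link rates be $1/n$, let $n$ be even and sufficiently large, and let $\tilde n=n/2$. Then jamming a perfect matching gives strictly larger age than the greedy placement.*

**Proof:** Let $j_s\le n/2$ count the jammed links between the first $s$ reached nodes and the rest. The next node is reached at total rate $(s+1)(n-s)-j_s$, and $n-s$ nodes are waiting. Therefore
$$\Delta-H_n=\sum_{s=1}^{n-1}\mathbb E\,\frac{j_s}{(s+1)\big((s+1)(n-s)-j_s\big)}.\tag{16}$$

*Matching.* With $1\le i\le n/2$ nodes reached, at most $i$ unreached nodes have a reached partner, and each has rate $i$. The total rate is at least $i(n-i)$. So the next step completes a jammed pair with probability at most $2i/n$. Hence $\mathbb Ej_s\ge s-2s^2/n$ for $s\le n/2$, and
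$$\Delta-H_n\ge\sum_{s\le n/2}\frac{s-2s^2/n}{(s+1)^2n}=\frac{\log n-O(1)}n.$$

*Greedy placement.* All jammed links meet one node $z$, and the other nodes form a clique. Until $z$ is reached, we may take the other nodes in the order of a uniform random permutation. Its first $i$ entries contain on average at most $i/2$ surviving neighbors of $z$. For $s\le n/2$, the probability that $z$ is among the first $s$ reached nodes is thus at most
$$\sum_{i=0}^{s-1}\frac{1+i/2}{(i+1)(n-1-i)}\le\frac{s+H_s}{2(n-s)}.$$
If $z$ is not among them, $j_s$ is the number of its jammed partners among the first $s$ entries. Therefore
$$\mathbb Ej_s\le\frac{sn}{2(n-1)}+\frac n2\cdot\frac{s+H_s}{2(n-s)}=\frac{3s}4+O\Big(H_s+\frac{s^2}n\Big).$$
For these $s$, the denominators in (16) are at least $s(s+1)(n-s)$. These terms total at most $(\frac34\log n+O(1))/n$.

With $i\ge3n/4$ nodes reached, an unreached $z$ has rate at least $(i+1)/3$. It is then next with probability at least $1/(3(n-i))$. So for $s>n/2$, it is unreached after $s$ steps with probability $O((1-s/n)^{1/3})$. Once it is reached, $j_s\le n-s$. Hence $\mathbb Ej_s=O(n^{2/3}(n-s)^{1/3})$. The denominators for $s>n/2$ are at least $n^2(n-s)/8$, so these terms total $O(1/n)$.

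The matching therefore exceeds the greedy placement by at least $(\frac14\log n-O(1))/n$, which is positive for large $n$. ∎

## VIII. Conclusion

In every connected vertex-transitive gossip network with equal link rates, $\tilde n\ge d$ optimally placed jammers add $\Theta(\tilde n/d)$ to the average version age. The thresholds $\sqrt n$ and $n\log n$ of [1] are two instances of the threshold $d\Delta_0$, which holds against all placements. Far above it, maximizing the number of components is an asymptotically optimal attack.

In the ring, consecutive jammers are exactly the worst. In the fully connected network with link rates $1/n$, the greedy placement is exactly the worst when $\binom k2$ links survive, and is within one unit of the worst otherwise. The exact worst placement for those other budgets remains open.

## References

[1] P. Kaswan and S. Ulukus. How robust are timely gossip networks to jamming attacks? arXiv:2303.11310, 2023.

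[2] R. D. Yates. The age of gossip in networks. In *IEEE ISIT*, 2021.

[3] B. Buyukates, M. Bastopcu, and S. Ulukus. Version age of information in clustered gossip networks. *IEEE J. Sel. Areas Inf. Theory*, 3(1):85–97, 2022.

[4] A. Srivastava and S. Ulukus. Network connectivity–information freshness tradeoff in information dissemination over networks. arXiv:2405.19310, 2024.

[5] T. J. Maranzatto and M. Michelen. Age of gossip from connective properties via first passage percolation. arXiv:2409.12710, 2024.

[6] P. Kaswan, P. Mitra, A. Srivastava, and S. Ulukus. Age of information in gossip networks: A friendly introduction and literature survey. arXiv:2312.16163, 2023.

[7] R. Daknama, K. Panagiotou, and S. Reisser. Robustness of randomized rumour spreading. arXiv:1902.07618, 2019.

[8] G. Fibich, T. Levin, and O. Yakir. Boundary effects in the discrete Bass model. arXiv:1801.03030, 2018.

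[9] S. Banerjee, A. Gopalan, A. K. Das, and S. Shakkottai. Epidemic spreading with external agents. arXiv:1206.3599, 2012.

[10] A. Meyerson. Online facility location. In *IEEE FOCS*, 2001.

[11] I. Benjamini, G. Kalai, and O. Schramm. First passage percolation has sublinear distance variance. *Ann. Probab.*, 31(4):1970–1978, 2003.

[12] W. Mader. Minimale $n$-fach kantenzusammenhängende Graphen. *Math. Ann.*, 191:21–28, 1971.

[13] P. Erdős and T. Gallai. Graphs with prescribed degrees of vertices (in Hungarian). *Mat. Lapok*, 11:264–274, 1960.
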